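# A Short Proof of the Capacity-Equivocation Theorem for the Multiple-Access Wiretap Channel with Cooperative Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Vinck, Zhuang and Luo characterized the capacity-equivocation region of the discrete memoryless multiple-access wiretap channel (MAC-WT) with cooperative encoders. Here the alphabets are finite, the encoders share their messages and their randomness, and equivocation is measured per channel use. We prove this theorem in full, deriving the direct part from the statement of the ordinary point-to-point coding theorem and elementary entropy inequalities. Secret information is carried by a permutation of the coordinates of a decoy codeword. No binning, superposition codebook, soft covering or hashing is needed. A binary example shows that the theorem fails if the encoders share their messages but randomize independently.

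## I. Introduction

Wyner [1] found the tradeoff between rate and equivocation when a wiretapper observes a degraded version of the receiver's output. Csiszár and Körner [2] removed the degradedness assumption. Dai, Vinck, Zhuang and Luo [3] considered several models with two senders. For non-cooperating senders they gave inner and outer bounds, which we do not revisit. Their main exact result [3, Theorem 7] is the capacity-equivocation region of the general MAC-WT with cooperative encoders.

Fully cooperating encoders act as one sender with input $(X_1,X_2)$, as is also noted in [4]. Once two redundant variables are removed, [3, Theorem 7] is therefore equivalent to [2, Corollary 2]. Quoting that corollary would only relocate the work. We use no result of [2] or [3], and we compare our argument with the known proofs for one sender.

These proofs combine channel coding with a second probabilistic ingredient.

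- In [1]–[3], it is a nested codebook which the receiver can decode and whose subcodes the wiretapper can decode. Chia and El Gamal [5] instead bound the size of the wiretapper's list.
- Hayashi [6] uses a soft-covering estimate. The shortest proof of the secrecy capacity known to us, due to Hou and Kramer [7], takes this route. Watanabe and Oohama [8] combine it with a random superposition code and obtain a result containing the whole region.
- The proofs in [9] and [10] use the output statistics of random binning and Poisson matching, respectively.
- Hayashi and Matsumoto [11] and Hayashi and Salek [12] start from an ordinary code, then add a hash function and a privacy amplification theorem.

We show that this second ingredient can be dropped. Fix a channel $V\to(Y,Z)$, and take a good constant-composition code *for the wiretapper*, of rate about $I(V;Z)$. Send a random codeword of this code, the decoy, with its $N$ coordinates rearranged by a uniform permutation $\Pi$. The chain rule gives
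$$I(\Pi;Z^N)=o(N),\qquad I(\Pi;Y^N)\ge N\big(I(V;Y)-I(V;Z)\big)-o(N).$$
Now regard $\Pi$ as one input letter of a new channel, and use an ordinary code for the receiver on that channel. This reaches one corner of the region, and the other corner is easier.

Each code in the proof has to be good for only one channel, and any good constant-composition code will do. Thus we analyze no random code beyond the ordinary one, and we never select a code that meets a reliability condition and a secrecy condition at once.

Several of the ideas are old. Exhausting the wiretapper's channel with a decodable dummy message is Wyner's idea [1], developed as a design rule in [13] and, for Gaussian channels, in [14]. Permuted copies of constant-composition codes are used by Ahlswede and Dueck [15]. Randomized blocks serve as letters of an outer code in [12], where secrecy still comes from hashing. Our converse is the known telescoping argument [16], [7], and the size bounds follow the usual convexity method. The contribution is the direct part, in which the permutation carries the message. We have not seen this argument elsewhere.

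All alphabets are finite and logarithms have base 2. We write $Y^i=(Y_1,\dots,Y_i)$ and $Z_i^N=(Z_i,\dots,Z_N)$. The input pair is $X=(X_1,X_2)$, with alphabet $\mathcal X=\mathcal X_1\times\mathcal X_2$. The *type* of a word is its empirical distribution. Letters of probability zero are discarded.

Section II gives the model and the theorem, Section III gives the binary example, and Section IV concludes. The proofs are in the appendices, and the new argument is Appendix B.

## II. Multiple-Access Wiretap Channel with Cooperative Encoders

**Definition 1 (Cooperative encoders).** The messages $W_1,W_2$ are independent and uniform on $\mathcal W_1,\mathcal W_2$. Put $W=(W_1,W_2)$. The encoders jointly draw their inputs from a stochastic matrix $g(x_1^N,x_2^N|w_1,w_2)$.

**Definition 2 (Channel).** The channel is memoryless with transition probability $Q(y,z|x_1,x_2)$. The receiver observes $Y^N$. The wiretapper observes $Z^N$ and has equivocation $\Delta=\frac1N H(W|Z^N)$.

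**Definition 3 (Decoder).** The decoder maps $Y^N$ to an estimate $\widehat W$, and $P_e=\Pr\{\widehat W\ne W\}$.

**Definition 4 (Achievable triple).** A nonnegative triple $(R_1,R_2,R_e)$ is achievable if some sequence of codes satisfies, as $N\to\infty$,
$$\tfrac1N\log|\mathcal W_1|\to R_1,\qquad \tfrac1N\log|\mathcal W_2|\to R_2,\qquad P_e\to0,\qquad \liminf\Delta\ge R_e .$$
The set of achievable triples is denoted by $\mathcal R$.

The following is [3, Theorem 7]. Its converse part is proved in Appendix A and its direct part in Appendix B.

**Theorem 1.** *In the model of Definitions 1–4, $\mathcal R$ consists of the nonnegative triples such that*
$$
\begin{aligned}
&R_1\le I(V;Y|U_2),\qquad R_2\le I(V;Y|U_1),\\
&R_e\le R_1+R_2\le I(V;Y),\\
&R_e\le I(V;Y|U)-I(V;Z|U)
\end{aligned}
$$
*for some Markov chain $(U,U_1,U_2)\to V\to(X_1,X_2)\to(Y,Z)$ whose last transition is $Q$. One may take $U,U_1,U_2$ to be functions of $V$.*

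**Remark 1.** We record a reformulation and some consequences.

- For constant $U_1,U_2$, the first line follows from the second. Put
$$C=I(V;Y),\qquad S=I(V;Y|U)-I(V;Z|U).$$
The theorem thus says that a triple is achievable exactly when some chain $U\to V\to X\to(Y,Z)$ satisfies
$$R_e\le R_1+R_2\le C,\qquad R_e\le S. \tag{1}$$

- It suffices to take $|\mathcal U|\le|\mathcal X|+1$, $|\mathcal V|\le(|\mathcal X|+1)^2$ and $|\mathcal U_1|=|\mathcal U_2|=1$; see Appendix C. These bounds imply those given in [3].

- Setting $R_e=R_1+R_2$ gives the secrecy capacity region.

- The degraded case [3, Theorem 8] follows at once.

  **Corollary 1.** *If $X\to Y\to Z$ is a Markov chain for every input distribution, the last bound in Theorem 1 may be replaced by $R_e\le I(V;Y)-I(V;Z)$.*

  *Proof.* We have $S=I(V;Y)-I(V;Z)-[I(U;Y)-I(U;Z)]$. The bracket is nonnegative, and it vanishes for constant $U$. ∎

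## III. A Binary MAC-WT with and without Shared Randomness

The definition of the encoders in [3] specifies the law of each $X_i^N$ given $W$, but not their joint law. The code constructed there feeds one randomly selected word to both encoders, so it uses shared randomness, as in Definition 1. The following example shows that this assumption cannot be omitted.

Let $X_1,X_2\in\{0,1\}$ and
$$Y=X_1\oplus X_2,\qquad Z=(B,X_B), \tag{2}$$
where $B$ is uniform on $\{1,2\}$ and is drawn independently at each channel use.

**Theorem 2.** *For the channel (2), the triple $(\frac12,\frac12,1)$ lies in the region of Theorem 1. If $X_1^N$ and $X_2^N$ are required to be conditionally independent given $W$, then every achievable triple with $R_1+R_2=1$ has $R_e\le\frac12$.*

The proof is in Appendix D.

## IV. Conclusion

For encoders that share messages and randomness, the whole capacity-equivocation region of the discrete memoryless MAC-WT is reached by concatenating and time-sharing ordinary channel codes. The gain is in the proof and not in the codes, which are very long. The argument controls the equivocation per channel use, as the theorem requires. It does not give the strong secrecy obtained in [6]–[8].

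## Appendix A. Proof of the Converse Part of Theorem 1

Take codes achieving $(R_1,R_2,R_e)$. Since $H(W|Z^N)\le H(W)$, we have $R_e\le R_1+R_2$. Fano's inequality gives $H(W)=I(W;Y^N)+o(N)$, and hence
$$
\begin{aligned}
N(R_1+R_2)&\le I(W;Y^N)+o(N),\\
NR_e&\le I(W;Y^N)-I(W;Z^N)+o(N).
\end{aligned}\tag{3}
$$

Let $G_i=(Y^{i-1},Z_{i+1}^N)$, and let $K$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put $U=(K,G_K)$ and $V=(U,W)$, and let $X,Y,Z$ be the input and outputs at time $K$. As the channel is memoryless, $U\to V\to X\to(Y,Z)$ is a Markov chain with last transition $Q$. Denote its pair $(C,S)$ by $(C_N,S_N)$. Then
$$I(W;Y^N)=\sum_{i=1}^N I(W;Y_i|Y^{i-1})\le\sum_{i=1}^N I(W,G_i;Y_i)=N\,I(V;Y|K)\le NC_N .$$
The tuples $(G_i,Y_i)$ and $(G_{i+1},Z_{i+1})$ consist of the same variables, so the following sum telescopes:
$$NS_N=\sum_{i=1}^N\big[I(W;G_i,Y_i)-I(W;G_i,Z_i)\big]=I(W;Y^N)-I(W;Z^N).$$
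By (3), $R_1+R_2\le C_N+o(1)$ and $R_e\le S_N+o(1)$. The set of all pairs $(C,S)$ is compact (Appendix C). A limit point of $(C_N,S_N)$ therefore comes from a chain, and that chain satisfies (1). ∎

## Appendix B. Proof of the Direct Part of Theorem 1

### A. Preliminaries

The only coding result we need is Shannon's theorem in its textbook constant-composition form [17]. For completeness, its proof is recalled in Appendix E.

**Lemma 1 (Ordinary coding theorem).** *Let $(T,O)$ be a pair of finite random variables. For the memoryless channel $p_{O|T}$ there are codes $c_N:\{0,1\}^{k_N}\to\mathcal T^N$ with $k_N=NI(T;O)+o(N)$ and vanishing average error probability, such that all words of $c_N$ have the same type $p_N$, and $p_N\to p_T$.*

We call these *good codes for $(T,O)$*. By Fano's inequality, the uniform message $J$ of a good code satisfies
$$I(J;O^N)=H(J)-o(N)=NI(T;O)+o(N). \tag{4}$$

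Next, let $T^N$ be any random word that always has type $p_N$, where $p_N\to p_T$, and let $O^N$ be the channel output. Memorylessness and the concavity of mutual information in the input law give
$$I(T^N;O^N)\le\sum_i I(T_i;O_i)\le NI(T;O)+o(N). \tag{5}$$
If $T^N$ is uniform over all words of type $p_N$, then
$$I(T^N;O^N)=NI(T;O)+o(N). \tag{6}$$
Indeed, $H(T^N)=NH(T)+o(N)$ by Stirling's formula. Each $T_i$ has law $p_N$, so $H(T^N|O^N)\le\sum_iH(T_i|O_i)=NH(T|O)+o(N)$.

Let $\mathcal A$ be the set of pairs $(R,R_e)$ achievable with a single message $W$ that is a uniform bit string. We allow $R_e<0$, in which case the equivocation condition is vacuous. The set $\mathcal A$ contains $(0,0)$ and is preserved when $R_e$ is lowered. It is convex by time sharing and closed by a diagonal choice of codes.

### B. The Outer Code

**Lemma 2.** *Fix $N$ and a finite random variable $T$ with $T\to X^N\to(Y^N,Z^N)$, where the last transition is $N$ uses of $Q$. Then*
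$$\tfrac1N\big(I(T;Y^N),\ I(T;Y^N)-I(T;Z^N)\big)\in\mathcal A .$$

*Proof.* Encode $W$ with a good code of length $n$ for $(T,Y^N)$. For each letter $t$ of the codeword, send a block drawn afresh from $p(x^N|t)$.

The receiver sees the memoryless channel $p_{Y^N|T}$. As $n\to\infty$, we therefore have $P_e\to0$ and $H(W)=nI(T;Y^N)+o(n)$. The wiretapper sees the memoryless channel $p_{Z^N|T}$, so data processing and (5) give
$$I(W;Z^{nN})\le nI(T;Z^N)+o(n).$$
Subtract this from $H(W)$ and divide by $nN$. For lengths not divisible by $N$, append fewer than $N$ fixed symbols. ∎

### C. The Two Corners

Fix a chain $U\to V\to X\to(Y,Z)$ with $S\ge0$. We make two choices of $T$. In each we first form a word $V^N$, and then generate $X^N$ from it through the memoryless channel $p_{X|V}$. The letter $O$ stands for either $Y$ or $Z$.

**Lemma 3.** $(S,S)\in\mathcal A$.

*Proof.* Some $u$ satisfies $I(V;Y|U=u)-I(V;Z|U=u)\ge S$. In this proof, replace the law of $V$ by its law given $U=u$. Then $I(V;Y)-I(V;Z)\ge S$.

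Take a good code $c_N$ for $(V,Z)$, with uniform message $J$. Let $\Pi$ be an independent uniform permutation of the $N$ coordinates, and set
$$V^N=\Pi\,c_N(J),\qquad T=\Pi .$$
The word $V^N$ is uniform over all words of its type. By the chain rule and (6),
$$I(\Pi;O^N)+I(J;O^N|\Pi)=I(V^N;O^N)=NI(V;O)+o(N). \tag{7}$$

Given $\Pi$, the word $\Pi^{-1}Z^N$ is the output of the channel $p_{Z|V}$ with input $c_N(J)$. Hence (4) gives $I(J;Z^N|\Pi)=NI(V;Z)+o(N)$. For the receiver we use only the trivial bound $I(J;Y^N|\Pi)\le H(J)=NI(V;Z)+o(N)$. Substituting these into (7), we obtain
$$I(\Pi;Z^N)=o(N),\qquad I(\Pi;Y^N)\ge NS-o(N).$$

Let $r\ge S$ be a limit point of the bounded sequence $I(\Pi;Y^N)/N$. Lemma 2 and the closedness of $\mathcal A$ give $(r,r)\in\mathcal A$. Time sharing with $(0,0)$ gives $(S,S)\in\mathcal A$. ∎

**Lemma 4.** $(C,S)\in\mathcal A$.

*Proof.* Take a good code $c_N$ for $(U,Y)$, with uniform message $J$ and type $p_N$. Generate $V^N$ from $c_N(J)$ through the memoryless channel $p_{V|U}$, and set $T=(J,V^N)$. Given $J$, the pairs $(V_i,O_i)$ are independent. Therefore
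$$
\begin{aligned}
I(T;O^N)&=I(J;O^N)+N\sum_u p_N(u)\,I(V;O|U=u)\\
&=I(J;O^N)+NI(V;O|U)+o(N).
\end{aligned}
$$
By (4), $I(J;Y^N)=H(J)-o(N)=NI(U;Y)+o(N)$, whereas $I(J;Z^N)\le H(J)$. Since $I(U;Y)+I(V;Y|U)=C$, it follows that
$$I(T;Y^N)=NC+o(N),\qquad I(T;Y^N)-I(T;Z^N)\ge NS-o(N).$$
Apply Lemma 2 and let $N\to\infty$. ∎

### D. Proof of Achievability

Suppose that a nonnegative triple satisfies (1). Then $0\le S\le C$, and $(R_1+R_2,R_e)$ lies in the convex hull of
$$(0,0),\qquad (S,S),\qquad (C,S),\qquad (C,0).$$
All four points belong to $\mathcal A$, so $(R_1+R_2,R_e)\in\mathcal A$. Cut the message string into two parts, of lengths $NR_1+o(N)$ and $NR_2+o(N)$. The parts are independent and uniform, and they serve as $W_1$ and $W_2$. ∎

## Appendix C. Size Constraints and Compactness

We use the Fenchel–Eggleston theorem [18]: the convex hull of a compact connected subset of an $m$-dimensional affine space is compact, and each of its points is a convex combination of at most $m$ points of the subset.

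For a distribution $q$ on $\mathcal X$, let $h_Y(q)$ and $h_Z(q)$ be the two output entropies. Define
$$
\begin{aligned}
\mathcal K_1&=\operatorname{conv}\{(q,\,h_Y(q),\,h_Z(q)) : q\text{ a distribution on }\mathcal X\},\\
\mathcal K_2&=\operatorname{conv}\{(q,\,a,\,h_Y(q)-a-h_Z(q)+b):(q,a,b)\in\mathcal K_1\}.
\end{aligned}
$$
The theorem applies first to $\mathcal K_1$ and then to $\mathcal K_2$, each time with $m=|\mathcal X|+1$.

Averaging over the values of $V$ shows that $\mathcal K_1$ is the set of triples $(p_X,H(Y|V),H(Z|V))$ of chains $V\to X\to(Y,Z)$. For a chain $U\to V\to X\to(Y,Z)$, apply this given $U=u$ and average over $u$. The result is $(p_X,H(Y|V),S)\in\mathcal K_2$. Conversely, each point of $\mathcal K_2$ arises in this way with $V=(U,V')$, where $U$ and $V'$ take at most $m$ values each.

Since $C=h_Y(p_X)-H(Y|V)$, the set of pairs $(C,S)$ is a continuous image of $\mathcal K_2$, and so it is compact. Every pair is attained with $|\mathcal U|\le m$, $|\mathcal V|\le m^2$ and $U$ a function of $V$. ∎

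## Appendix D. Proof of Theorem 2

Let $V$ and $X_1$ be independent uniform bits, let $X_2=V\oplus X_1$, and let $U$ be constant. Then $I(V;Y)=1$ and $I(V;Z)=0$, which proves the first claim.

Now suppose that the inputs are conditionally independent given $W$ and that $R_1+R_2=1$. Fano's inequality gives $I(W;Y^N)=N-o(N)$. Hence $H(X^N)\ge N-o(N)$ and $H(Y^N|W)=o(N)$. By conditional independence,
$$H(X_1^N|W)=H(X_1^N|W,X_2^N)=H(Y^N|W,X_2^N)=o(N).$$
The same holds for $X_2^N$, so $H(X^N|W)=o(N)$.

Let $D^N$ be the input bits that the wiretapper sees, and let $E^N$ be the other input bits. By symmetry, $H(D^N|B^N)=H(E^N|B^N)$. Thus
$$H(X^N)=H(D^N,E^N|B^N)\le2H(D^N|B^N)=2I(X^N;Z^N).$$
Consequently $I(W;Z^N)\ge I(X^N;Z^N)-H(X^N|W)\ge N/2-o(N)$, and $R_e\le\frac12$. ∎

## Appendix E. Proof of Lemma 1

This is the standard threshold-decoding argument. Choose types $p_N\to p_T$. If $I(T;O)=0$, one codeword suffices. Otherwise, let $q_N$ and $I_N$ be the output law and the mutual information under the input law $p_N$. For large $N$, put $k_N=\lfloor NI_N-2N^{2/3}\rfloor$, and draw $2^{k_N}$ codewords independently and uniformly among the words of type $p_N$. The decoder looks for a unique message whose codeword $t^N$ satisfies
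$$L(t^N,o^N):=\prod_{i=1}^N\frac{p(o_i|t_i)}{q_N(o_i)}>2^{NI_N-N^{2/3}}.$$

Given the transmitted word, its $\log L$ is a sum of independent, uniformly bounded terms with total mean $NI_N$. By Chebyshev's inequality, it fails the test with probability $O(N^{-1/3})$.

Any other codeword is independent of the output. The words of type $p_N$ have total probability at least $(N+1)^{-|\mathcal T|}$ under $p_N^{\otimes N}$ [17]. The law of that codeword is therefore at most $(N+1)^{|\mathcal T|}p_N^{\otimes N}$. Under $p_N^{\otimes N}$, the function $L(\cdot,o^N)$ has mean 1. By Markov's inequality and the union bound, some other codeword passes the test with probability at most $(N+1)^{|\mathcal T|}2^{-N^{2/3}}$.

The mean error probability thus tends to zero, and for each $N$ some code does at least as well as the mean. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, pp. 1355–1387, 1975.

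[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, pp. 339–348, 1978.

[3] B. Dai, A. J. Han Vinck, Z. Zhuang and Y. Luo, "Information-theoretical security for several models of multiple-access channel," arXiv:1208.1697, 2012.

[4] Z. H. Awan, A. Zaidi and L. Vandendorpe, "Multiaccess channel with partially cooperating encoders and security constraints," arXiv:1205.6852, 2012.

[5] Y.-K. Chia and A. El Gamal, "3-receiver broadcast channels with common and confidential messages," arXiv:0910.1407, 2009.

[6] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1562–1575, 2006.

[7] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," arXiv:1311.1411, 2013.

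[8] S. Watanabe and Y. Oohama, "Broadcast channels with confidential messages by randomness constrained stochastic encoder," arXiv:1201.6468, 2012.

[9] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[10] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[11] M. Hayashi and R. Matsumoto, "Construction of wiretap codes from ordinary channel codes," arXiv:1001.1197, 2010.

[12] M. Hayashi and F. Salek, "From symmetry to secrecy: Covariant classical–quantum wiretap channels," arXiv:2610.03580, 2026.

[13] A. Thangaraj, S. Dihidar, A. R. Calderbank, S. W. McLaughlin and J.-M. Merolla, "Applications of LDPC codes to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 53, no. 8, pp. 2933–2945, 2007.

[14] A. Khina, Y. Kochman and A. Khisti, "From ordinary AWGN codes to optimal MIMO wiretap schemes," in *Proc. IEEE Inf. Theory Workshop*, 2014.

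[15] R. Ahlswede and G. Dueck, "Good codes can be produced by a few permutations," *IEEE Trans. Inf. Theory*, vol. 28, no. 3, pp. 430–443, 1982.

[16] G. Kramer, "Teaching IT: An identity for the Gelfand–Pinsker converse," *IEEE Inf. Theory Soc. Newsletter*, vol. 61, no. 4, pp. 4–6, 2011.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011, Chapters 2, 6 and 10.

[18] H. G. Eggleston, *Convexity*. Cambridge University Press, 1958.
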